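\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{microtype}

\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Obj}{\mathrm{Ob}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\EqvCont}{\mathrm{EqvCont}}
\newcommand{\CENN}{\mathsf{CENN}}
\newcommand{\Id}{\mathrm{id}}
\newcommand{\Lip}{\mathrm{Lip}}

\title{Category-Equivariant Neural Networks:\\
A Short Proof of Universal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Category-Equivariant Universal Approximation}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of Maruyama's theorem that finite-depth category-equivariant neural networks (CENNs) approximate every continuous equivariant transformation. At each object we take an explicit softmax average of values of the target, and we pass to the limit in the compilation integral by dominated convergence. The proof uses no approximation or extension theorem. It also shows that two hypotheses of the original statement, separation by probes and the existence of approximate identities, can be dropped. As a supplement, we show that the softmax averages can be replaced by networks with one hidden layer and the prescribed activation.
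\end{abstract}

\section{Introduction}\label{sec:intro}

A neural architecture that builds in a symmetry should still be able to approximate every continuous map having that symmetry. Maruyama \cite{Maruyama2025} studied this requirement when the symmetry is described by a \emph{category}. Feature spaces are then \emph{functors} and equivariant maps are \emph{natural transformations}, so that groups, groupoids, posets, graphs and sheaves are treated together. The main theorem of \cite{Maruyama2025} is a universal approximation theorem (UAT) for the resulting \emph{category-equivariant neural networks} (CENNs). Its proof has eight steps. Table~\ref{tab:compare} lists what those steps accomplish and what replaces them here.

\begin{table}[!h]
\centering
\caption{Ingredients of the two proofs.}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{p{2.9cm}p{5.3cm}p{3.5cm}}
\hline
\textbf{Task} & \textbf{In \cite{Maruyama2025}} & \textbf{Here}\\
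\hline
Approximation at one object & Scalar coordinates, Stone--Weierstrass, approximate identities, simulation of a perceptron by gates, classical UAT & Formula \eqref{eq:softmax}\\
Lipschitz bound & Layer estimates, McShane extension & The same formula\\
Uniform bound & Projection onto a ball & The same formula\\
Integration over arrows & Compact exhaustion, reduction to finitely many objects, tail estimate & Dominated convergence\\
\hline
\end{tabular}
\label{tab:compare}
\end{table}

Our contributions are these:
\begin{enumerate}
\item We prove the UAT for the same class of networks and in the same topology. The only results from analysis that we quote are dominated convergence and the separability of $C(\Omega,\R^d)$ for compact $\Omega\subset\R^m$.
\item We remove the separation and approximate identity hypotheses.
\item In a supplement on which the main proof does not depend, we show that the objectwise blocks can be chosen to be networks with one hidden layer.
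\end{enumerate}

The closest earlier work is \cite{Maruyama2025} itself. From its Step~6 we keep the three-layer form of the approximant and the basic error estimate, which we reprove as Lemma~\ref{lem:error}. That construction generalizes averaging over a compact group, which Yarotsky \cite{Yarotsky2022} used to prove equivariant UATs. Symmetrization is also studied in Markov categories \cite{Cornish2024} and for coalgebras \cite{Masulovic2026}. The later paper \cite{Maruyama2026} proves UATs for finite groups acting on posets and quotes the general theorem from \cite{Maruyama2025}; we know of no second proof of that theorem. Our objectwise approximants are classical. They are Nadaraya--Watson averages \cite{Nadaraya1964,Watson1964} with an exponential kernel, akin to Shepard's interpolants \cite{Shepard1968}, and we estimate them by the usual split into near and far nodes. What we add is the observation that their uniform and Lipschitz bounds do not depend on the object. All objects can therefore be handled at once, and the rest of the machinery becomes unnecessary.

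Section~\ref{sec:cenn} recalls the definitions. Section~\ref{sec:uat} contains the theorem and the plan of its proof, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proof} is the complete proof. Appendix~\ref{app:special} treats shallow blocks and compact groups.

\section{Category-Equivariant Neural Networks}\label{sec:cenn}

The definitions in this section are those of \cite{Maruyama2025}. The source of an arrow $u$ is denoted by $s(u)$, and an empty supremum of norms is $0$.

\begin{definition}[Topological category with measures]
This is a small category $\C$ with second-countable, locally compact Hausdorff hom-sets and continuous composition, together with a $\sigma$-finite Radon measure $\mu_{b,a}$ on each $\Hom_\C(b,a)$. The disjoint union $I(a):=\bigsqcup_b\Hom_\C(b,a)$ carries the measure $\mu_a:=\bigoplus_b\mu_{b,a}$, which is required to be $\sigma$-finite. For each $w:a\to c$, the preimage of a $\mu_c$-null set under $u\mapsto w\circ u$ is required to be $\mu_a$-null.
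\end{definition}

\subsection{Feature functors and equivariant maps}

\begin{definition}[Feature functors]
Each object $a$ has a compact base $\Omega(a)\subset\R^{m_a}$. Each arrow $u:b\to a$ has maps $\pi_u:\Omega(b)\to\Omega(a)$ and $\tau_u:\Omega(a)\to\Omega(b)$, functorial in $u$ and jointly continuous in $u$ and the base point, with $\tau_{w\circ u}\circ\pi_w=\tau_u$. A \emph{feature functor} $Z$ is specified by Euclidean spaces $E_Z(a)$ and linear maps $L^Z_u:E_Z(a)\to E_Z(b)$, contravariantly functorial and continuous in $u$, through
\[
Z(a):=C(\Omega(a),E_Z(a)),\qquad Z(u)z:=L^Z_u\circ z\circ\pi_u .
\]
The spaces $Z(a)$ carry the sup norm, and $\|L^Z_u\|$ is assumed to be essentially bounded on each $I(a)$.
\end{definition}

Fix feature functors $X$ and $Y$. Each $X(b)$ is separable. The map $(u,x)\mapsto X(u)x$ is continuous from $\Hom_\C(b,a)\times X(a)$ to $X(b)$, because $L^X_u\,x(\pi_u y)$ is continuous in $(u,x,y)$ and $y$ ranges over a compact set. Finally, there are constants $H_a<\infty$ such that
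\begin{equation}\label{eq:H}
\|X(u)\|\le H_a\quad\text{and}\quad\|Y(u)\|\le H_a\qquad\text{for $\mu_a$-a.e.\ }u\in I(a).
\end{equation}

\begin{definition}[Continuous equivariant maps]
$\EqvCont(X,Y)$ consists of the families of continuous, possibly nonlinear, maps $\Phi_a:X(a)\to Y(a)$ that are \emph{natural}:
\begin{equation}\label{eq:nat}
\Phi_{s(u)}\bigl(X(u)x\bigr)=Y(u)\,\Phi_a(x)\qquad(u\in I(a),\ x\in X(a)).
\end{equation}
Its \emph{compact--open, finite--object topology} is given by the seminorms
\[
\|\Phi\|_{(K_a),F}:=\max_{a\in F}\ \sup_{x\in K_a}\|\Phi_a(x)\|_\infty ,
\]
where $F\subset\Obj\,\C$ is finite and each $K_a\subset X(a)$ is compact.
\end{definition}

\subsection{Layers and networks}

The \emph{arrow bundle} $Z_\downarrow(a)$ is the space of essentially bounded families $h=(h_u)_{u\in I(a)}$ with $h_u\in Z(s(u))$, taken modulo null sets and normed by the essential supremum.\footnote{Families are understood to be measurable, as the integral \eqref{eq:conv} requires. Those occurring in our estimates are continuous on each hom-set.} Arrows act by reindexing: $(Z_\downarrow(w)h)_u:=h_{w\circ u}$.

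\begin{definition}[Lifts]\label{def:lifts}
The \emph{arrow-bundle lift} $\Delta_Z:Z\Rightarrow Z_\downarrow$ sends $z$ to $(Z(u)z)_u$. For a family of maps $G_b:Z(b)\to Z'(b)$, not necessarily natural, the \emph{componentwise lift} $G_\downarrow:Z_\downarrow\Rightarrow Z'_\downarrow$ sends $(h_u)_u$ to $(G_{s(u)}(h_u))_u$. It is \emph{admissible} if $\Lip(G_{s(u)})$ is essentially bounded on every $I(a)$.
\end{definition}

Both lifts are natural, since $Z(w\circ u)=Z(u)Z(w)$ and $s(w\circ u)=s(u)$, and $\Delta_Z$ is bounded and linear at each object. In all our families, $\Lip(G_b)$ and $\|G_b(0)\|_\infty$ are bounded independently of $b$, so $G_\downarrow$ is well defined, continuous and admissible.

\begin{definition}[Arrow-bundle convolution]
Let $\mathsf K(u,y):E_Z(s(u))\to E_{Z'}(a)$ be linear maps, Borel in $u\in I(a)$ and continuous in $y\in\Omega(a)$, such that $\sup_y\|\mathsf K(u,y)\|\le g_a(u)$ a.e.\ for some $g_a\in L^1(\mu_a)$. Let $\beta_a\in Z'(a)$ be a natural bias, meaning that $Z'(u)\beta_a=\beta_{s(u)}$. The maps
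\begin{equation}\label{eq:conv}
(L^\downarrow_{\mathsf K}h)_a(y):=\beta_a(y)+\int_{I(a)}\mathsf K(u,y)\,h_u(\tau_u y)\,d\mu_a(u)
\end{equation}
form an \emph{arrow-bundle convolution} $Z_\downarrow\Rightarrow Z'$ if they are natural. (Written out for the kernel, this is condition $(\mathrm{IN}_\downarrow)$ of \cite{Maruyama2025}.)
\end{definition}

\begin{definition}[CENN]
Let $\alpha:\R\to\R$ be nonpolynomial and globally Lipschitz. The class $\CENN_\alpha(X,Y)\subset\EqvCont(X,Y)$ consists of the finite composites, from $X$ to $Y$, of continuous natural layers of the following kinds: arrow-bundle lifts, admissible componentwise lifts, arrow-bundle convolutions, category convolutions and gates.\footnote{A category convolution is the integral \eqref{eq:conv} precomposed with $\Delta_Z$, where only the composite has to be natural. A gate is $z\mapsto\alpha(\chi(z))\,z$ for a natural scalar channel $\chi$. Our networks need neither as a separate layer.}
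\end{definition}

\section{Category-Equivariant Universal Approximation}\label{sec:uat}

The theorem of \cite{Maruyama2025} has three hypotheses beyond the setting above: separation by probes, approximate identities (SI), and equivariant compilation (EC). We assume only the last.

\medskip\noindent
\textbf{(EC)} There is an arrow-bundle convolution $R:Y_\downarrow\Rightarrow Y$ with zero bias such that $R\circ\Delta_Y=\Id_Y$.
\medskip

By \eqref{eq:conv}, each $R_a$ is linear, and for some nonnegative $g_a\in L^1(\mu_a)$,
\begin{equation}\label{eq:R}
\|R_a h\|_\infty\le\int_{I(a)}g_a(u)\,\|h_u\|_\infty\,d\mu_a(u).
\end{equation}

\begin{theorem}[Equivariant universal approximation]\label{thm:main}
Under \textup{(EC)}, the class $\CENN_\alpha(X,Y)$ is dense in $\EqvCont(X,Y)$. More precisely, given $\Phi\in\EqvCont(X,Y)$, a finite set $F\subset\Obj\,\C$, compact sets $K_a\subset X(a)$ for $a\in F$, and $\varepsilon>0$, there is an admissible componentwise lift $G_\downarrow$ such that the three-layer CENN
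\[
\Psi^G:=R\circ G_\downarrow\circ\Delta_X
\]
satisfies $\|\Psi^G-\Phi\|_{(K_a),F}<\varepsilon$.
\end{theorem}

\paragraph{Proof outline of Theorem~\ref{thm:main}.}
Appendix~\ref{app:proof} carries out three steps.

\emph{Step 1 (Softmax averages).} Where a continuous map on a separable normed space has norm at most $B$, it is approximated uniformly on compact sets by softmax averages of its values. The $n$-th average is globally bounded by $B$ and $2nB$-Lipschitz.

\emph{Step 2 (The error as an integral).} Naturality of $\Phi$ and (EC) bound the error of $\Psi^G$ on $K_a$ by a weighted integral, over arrows $u$, of the error of $G_{s(u)}$ on $X(u)K_a$.

\emph{Step 3 (Dominated convergence).} Apply Step~1 to every $\Phi_b$, with a single value of $B$. The errors inside the integral are then at most $2B$ and tend to zero almost everywhere.

\begin{remark}
The activation $\alpha$ plays no part in this argument, because Definition~\ref{def:lifts} admits any uniformly Lipschitz family $G$. The approximants of \cite{Maruyama2025} rely on the same freedom: they also have the form $\Psi^G$, with $G_b$ a McShane extension followed by projection onto a ball. The conclusion nevertheless remains true if the $G_b$ are required to be neural networks with activation $\alpha$; see Proposition~\ref{prop:shallow}.
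\end{remark}

\section{Conclusion}\label{sec:conclusion}

Universality of CENNs follows from two facts: the retraction $R$ has an integrable kernel, and continuous maps on separable normed spaces have Lipschitz approximants whose bounds do not depend on the space. To apply the theorem to a new category with its feature functors, one therefore has only to exhibit $R$. Like the original result, ours is qualitative and gives no rate of approximation.

\appendix

\section{Proof of the Universal Approximation Theorem}\label{app:proof}

\subsection{Proof Step 1}

\begin{lemma}[Softmax averages]\label{lem:softmax}
Let $f:V\to W$ be a continuous map of normed spaces, with $V$ separable. Let $B\ge0$ and $D:=\{z\in V:\|f(z)\|\le B\}$. There are maps $f^n:V\to W$, bounded by $B$ and $2nB$-Lipschitz, that converge to $f$ uniformly on each compact $S\subset D$.
\end{lemma}

\begin{proof}
If $D$ is empty, take $f^n=0$. Otherwise choose a dense sequence $z_1,z_2,\dots$ in $D$, repetitions allowed, and put
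\begin{equation}\label{eq:softmax}
f^n(z):=\sum_{j=1}^n p_j(z)\,f(z_j),\qquad
p_j(z):=\frac{e^{-n\|z-z_j\|}}{\sum_{k=1}^n e^{-n\|z-z_k\|}} .
\end{equation}

\emph{Bounds.} As a convex combination of the $f(z_j)$, the vector $f^n(z)$ has norm at most $B$. It is a smooth function of the exponents $t_j=-n\|z-z_j\|$, each of which is $n$-Lipschitz in $z$. The derivative of this function in a direction $h\in\R^n$ is $\sum_j p_j\,(h_j-\sum_k p_kh_k)\,f(z_j)$, of norm at most $2B\max_j|h_j|$. Hence $\Lip(f^n)\le2nB$.

\emph{Convergence.} Let $\eta>0$. Since $f$ is continuous and $S$ is compact, there is $r>0$ such that $\|f(z')-f(z)\|\le\eta$ whenever $z\in S$, $z'\in V$ and $\|z'-z\|\le2r$. Finitely many of the open balls of radius $r$ about the $z_k$ cover $S$. So for all large $n$ and all $z\in S$, the denominator in \eqref{eq:softmax} is at least $e^{-nr}$, and consequently $p_j(z)\le e^{-nr}$ whenever $\|z-z_j\|>2r$. Therefore
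\[
\|f^n(z)-f(z)\|\le\sum_{j=1}^n p_j(z)\,\|f(z_j)-f(z)\|\le\eta+2Bn\,e^{-nr}\qquad(z\in S).
\]
Let $n\to\infty$ and then $\eta\to0$. \qed
\end{proof}

\subsection{Proof Step 2}

Fix $\Phi$, $F$ and $(K_a)_{a\in F}$ as in Theorem~\ref{thm:main}. For a family of continuous maps $G_b:X(b)\to Y(b)$, and for $a\in F$ and $u\in I(a)$, put
\[
e_G(u):=\sup_{x\in K_a}\bigl\|(G_{s(u)}-\Phi_{s(u)})(X(u)x)\bigr\|_\infty .
\]
This is a supremum of continuous functions of $u$, so it is lower semicontinuous and hence Borel.

\begin{lemma}[The error as an integral]\label{lem:error}
If $G_\downarrow$ is admissible and $a\in F$, then
\[
\sup_{x\in K_a}\|\Psi^G_a(x)-\Phi_a(x)\|_\infty\le\int_{I(a)}g_a\,e_G\,d\mu_a .
\]
\end{lemma}

\begin{proof}
The definition of $\Psi^G$ gives the first identity below. The second follows from $R\circ\Delta_Y=\Id_Y$ and \eqref{eq:nat}:
\[
\Psi^G_a(x)=R_a\Bigl(\bigl(G_{s(u)}(X(u)x)\bigr)_u\Bigr),\qquad
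\Phi_a(x)=R_a\Bigl(\bigl(\Phi_{s(u)}(X(u)x)\bigr)_u\Bigr).
\]
Subtract them and apply \eqref{eq:R}. \qed
\end{proof}

\subsection{Proof Step 3}

\begin{proof}[of Theorem~\ref{thm:main}]
Put $B:=\max_{a\in F}H_a\sup_{x\in K_a}\|\Phi_a(x)\|_\infty<\infty$. For $a\in F$ and almost every $u\in I(a)$, \eqref{eq:nat} and \eqref{eq:H} give
\begin{equation}\label{eq:B}
\|\Phi_{s(u)}(z)\|_\infty\le B\qquad\text{for all $z$ in the compact set }X(u)K_a .
\end{equation}
For every object $b$, apply Lemma~\ref{lem:softmax} to $f=\Phi_b$ with this $B$, and call the resulting maps $G^n_b$. Their bounds $B$ and $2nB$ do not depend on $b$, so $G^n_\downarrow$ is admissible and $\Psi^{G^n}\in\CENN_\alpha(X,Y)$.

If $u$ satisfies \eqref{eq:B}, then $e_{G^n}(u)\le2B$, and $e_{G^n}(u)\to0$ by Lemma~\ref{lem:softmax} with $S=X(u)K_a$. Dominated convergence, with majorant $2Bg_a$, gives $\int g_a\,e_{G^n}\,d\mu_a\to0$ for each $a\in F$. As $F$ is finite, Lemma~\ref{lem:error} yields $\|\Psi^{G^n}-\Phi\|_{(K_a),F}\to0$. \qed
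\end{proof}

\section{Specializations}\label{app:special}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\subsection{Blocks with one hidden layer}

We show that density persists when the componentwise lifts are restricted to shallow networks. For this we recall the two hypotheses of \cite{Maruyama2025} that we have not used. A \emph{probe family} consists of maps $\sigma_u:\Omega(b)\to\Omega(s(u))$ for $u\in I(b)$, jointly continuous and with $\sigma_{\Id}=\Id$. It \emph{separates} if, for all objects $b$, all $z\ne z'$ in $X(b)$ and all $y\in\Omega(b)$, the function
\begin{equation}\label{eq:sep}
d(u):=\bigl(X(u)(z-z')\bigr)(\sigma_u y)
\end{equation}
is nonzero for some $u\in I(b)$. Hypothesis (SI) supplies probability densities on $(I(b),\mu_b)$ supported in arbitrarily small neighbourhoods of any given arrow.

Let $\Lambda_b$ be either of the following two vector spaces of functions on $X(b)\times\Omega(b)$:
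\begin{align}
\lambda(z,y)&=\beta(y)+\sum_{i=1}^{l}\langle c_i,z(y_i)\rangle,\label{eq:sample}\\
\lambda(z,y)&=\beta(y)+\int_{I(b)}\bigl\langle\kappa(u),(X(u)z)(\sigma_u y)\bigr\rangle\,d\mu_b(u).\label{eq:probe}
\end{align}
The parameters are $\beta\in C(\Omega(b),\R)$, finitely many $c_i\in E_X(b)$ and $y_i\in\Omega(b)$, and a Borel field $\kappa(u)\in E_X(s(u))$ with $\int\|\kappa\|\,d\mu_b<\infty$. The first choice samples the input, as in Chen and Chen \cite{ChenChen1995}. The second is the probe convolution from which the objectwise blocks of \cite{Maruyama2025} are built.

\begin{proposition}[Shallow blocks]\label{prop:shallow}
Assume \textup{(EC)}. For the choice \eqref{eq:probe}, assume also separation and \textup{(SI)}. Then in Theorem~\ref{thm:main} one can take $G_b=0$ for all but finitely many $b$, and for the others
\begin{equation}\label{eq:shallow}
G_b(z)(y)=\sum_{k=1}^{N_b}\alpha\bigl(\lambda_{b,k}(z,y)\bigr)\,v_{b,k},\qquad \lambda_{b,k}\in\Lambda_b,\quad v_{b,k}\in E_Y(b).
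\end{equation}
\end{proposition}

Here we do quote two classical theorems. By Stone--Weierstrass, a unital algebra of continuous real functions that separates the points of a compact Hausdorff space is uniformly dense. By Leshno, Lin, Pinkus and Schocken \cite{Leshno1993}, if $\alpha$ is continuous and nonpolynomial, then finite sums $t\mapsto\sum_k\alpha(\langle w_k,t\rangle+\theta_k)\,v_k$ approximate every continuous map $\R^m\to\R^q$ uniformly on compact sets. Combining the two is standard \cite{Maruyama2025,Ismailov2026}. We project onto a ball \emph{before} applying the second theorem, so that no projection or extension is left in the network.

\begin{proof}
\emph{Properties of $\Lambda_b$.} Each $\lambda\in\Lambda_b$ is continuous in $y$, and is Lipschitz in $z$ uniformly in $y$. For \eqref{eq:probe} this follows from \eqref{eq:H} and dominated convergence. Hence $\lambda$ is jointly continuous and is bounded when $z$ is bounded. Since $\alpha$ is Lipschitz, the families in the statement have admissible lifts.

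The space $\Lambda_b$ separates points. The terms $\beta$ separate different values of $y$, and \eqref{eq:sample} clearly separates $(z,y)$ from $(z',y)$ when $z\neq z'$. For \eqref{eq:probe}, choose $u_0$ with $d(u_0)\ne0$ in \eqref{eq:sep}. Then $\langle d(u_0),d(u)\rangle>0$ on a neighbourhood of $u_0$ in its hom-set. If $\kappa$ is $d(u_0)$ times a probability density supported there, then $\lambda(z,y)>\lambda(z',y)$.

\emph{Construction.} Take $B$ as in \eqref{eq:B} and put $\rho:=\max_{a\in F}H_a\sup_{x\in K_a}\|x\|_\infty$. By $\sigma$-finiteness, $\mu_a$ is carried by countably many hom-sets, each of them $\sigma$-compact. So there are compact sets $U_{a,1}\subset U_{a,2}\subset\cdots$ covering almost all of $I(a)$, and each meets only finitely many hom-sets. For fixed $n$, the sets
\[
S_{b,n}:=\{X(u)x:\ a\in F,\ u\in U_{a,n},\ s(u)=b,\ x\in K_a\}
\]
are therefore compact, and all but finitely many are empty. Put $G^n_b=0$ if $S_{b,n}$ is empty. Otherwise Stone--Weierstrass provides a tuple $\lambda\in\Lambda_b^m$ and a polynomial map $P:\R^m\to E_Y(b)$ with
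\[
\|P(\lambda(z,y))-\Phi_b(z)(y)\|\le1/n\qquad\text{on }S_{b,n}\times\Omega(b).
\]
Let $Q$ be the nearest-point projection onto the closed ball of radius $B$ in $E_Y(b)$, which is $1$-Lipschitz. By \cite{Leshno1993} there is a network $\mathcal N$ with one hidden layer such that $\|\mathcal N-Q\circ P\|\le1/n$ on the bounded set $\{\lambda(z,y):\|z\|_\infty\le\rho,\ y\in\Omega(b)\}$. Put $G^n_b(z)(y):=\mathcal N(\lambda(z,y))$. This has the form \eqref{eq:shallow}, because $\Lambda_b$ is a vector space containing the constants.

\emph{Convergence.} Let $a\in F$. For almost every $u\in I(a)$, all $z\in X(u)K_a$ satisfy $\|z\|_\infty\le\rho$ and $\|\Phi_{s(u)}(z)\|_\infty\le B$. For such $u$ we have $e_{G^n}(u)\le2B+1$ for all $n$. Moreover $e_{G^n}(u)\le2/n$ as soon as $u\in U_{a,n}$, since $Q$ fixes $\Phi_{s(u)}(z)(y)$. Dominated convergence and Lemma~\ref{lem:error} finish the proof. \qed
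\end{proof}

\subsection{Compact groups}

Let $\Gamma$ be a second-countable compact Hausdorff group with Haar probability measure $\mu$, viewed as a category with one object. Suppose that it acts continuously on a compact $\Omega\subset\R^m$, and on the fibers by continuous representations $\rho_X$ and $\rho_Y$. Take $\pi_uy=u\cdot y$, $\tau_uy=u^{-1}\cdot y$ and $L^Z_u=\rho_Z(u^{-1})$. Then
\[
(Rh)(y):=\int_\Gamma\rho_Y(u)\,h_u(u^{-1}\cdot y)\,d\mu(u)
\]
is natural by left invariance of $\mu$. For $h=\Delta_Yf$ the integrand equals $f(y)$, so (EC) holds.

\begin{corollary}[UAT for all compact group actions]
For every such action, $\CENN_\alpha(X,Y)$ is dense in $\EqvCont(X,Y)$.
\end{corollary}

The corresponding corollary in \cite{Maruyama2025} leaves separation to be checked for each action. That condition can fail. If the trivial group acts on two points, the only probe is the identity, and it cannot distinguish at one point two inputs that differ only at the other.

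\begin{thebibliography}{99}

\bibitem{ChenChen1995}
Chen, T., Chen, H.: Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. IEEE Trans. Neural Networks \textbf{6}(4), 911--917 (1995)

\bibitem{Cornish2024}
Cornish, R.: Stochastic neural network symmetrisation in Markov categories. arXiv:2406.11814 (2024)

\bibitem{Ismailov2026}
Ismailov, V.: Universality of shallow and deep neural networks on non-Euclidean spaces. arXiv:2602.23381 (2026)

\bibitem{Leshno1993}
Leshno, M., Lin, V.Ya., Pinkus, A., Schocken, S.: Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks \textbf{6}(6), 861--867 (1993)

\bibitem{Maruyama2025}
Maruyama, Y.: Categorical equivariant deep learning: Category-equivariant neural networks and universal approximation theorems. arXiv:2511.18417 (2025)

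\bibitem{Maruyama2026}
Maruyama, Y.: Foundations of equivariant deep learning: Unifying graph and sheaf neural networks. arXiv:2607.03798 (2026)

\bibitem{Masulovic2026}
Ma\v{s}ulovi\'c, D.: Coalgebras for categorical deep learning: Representability and universal approximation. arXiv:2603.03227 (2026)

\bibitem{Nadaraya1964}
Nadaraya, E.A.: On estimating regression. Theory Probab. Appl. \textbf{9}(1), 141--142 (1964)

\bibitem{Shepard1968}
Shepard, D.: A two-dimensional interpolation function for irregularly-spaced data. In: Proc. 23rd ACM National Conference, pp. 517--524 (1968)

\bibitem{Watson1964}
Watson, G.S.: Smooth regression analysis. Sankhy\=a Ser. A \textbf{26}(4), 359--372 (1964)

\bibitem{Yarotsky2022}
Yarotsky, D.: Universal approximations of invariant maps by neural networks. Constr. Approx. \textbf{55}, 407--474 (2022)

\end{thebibliography}

\end{document}
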